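# On the Universality of the Double Descent Peak at Typical Test Points

Claude

*Autonomous unpublished manuscript*

## Abstract

Holzmüller (2021) proved that label noise of variance $\sigma^2$ forces ridgeless regression with $n$ samples and $p$ full-rank features to have expected excess risk at least $\sigma^2\Lambda$, where $\Lambda=\min\{n,p\}/(|p-n|+1)$. Such a bound could be caused entirely by rare test points or rare training sets. We show that the peak is also present at typical ones. For Gaussian noise, every feature map and every interpolating estimator, the probability of a test error below $t$ is at most $Ct/(\sigma\sqrt{1+\Lambda})$. This is optimal up to the absolute constant $C$, simultaneously for all $n\le p$ and all $t$, and it needs no assumption on the features. For ridgeless regression with full-rank features, we prove an optimal bound on both sides of the interpolation threshold for arbitrary non-degenerate noise, including flipped binary labels. We also treat general interpolators under general noise, and predictors that fit the data only approximately.

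## 1 Introduction

The test error of ridgeless linear regression peaks when the number of features is close to the number of samples (Belkin et al., 2019). Holzmüller (2021), extending an underparameterized bound of Mourtada (2022), showed that no full-rank feature map removes this peak from the expected squared error. However, errors near the threshold are heavy-tailed. The expectation is infinite at $p=n$ even for Gaussian features, and Holzmüller reports experiments in which it is dominated by a few outliers. One may therefore hope for a feature map, or a cleverly chosen interpolator, that predicts well most of the time and pays for the lower bound with rare, very large errors.

The results known to us leave this possibility open, for at least one of the following reasons:

1. They concern the mean squared error over test points. This includes the two bounds above and the distribution-free trade-off between training and test loss of Ghosh & Belkin (2023). Muthukumar et al. (2020) and Zhu & Lu (2026) study fluctuations over training sets, but still average the squared error over test points. Such lower bounds do not transfer to the median error, the absolute error or bounded losses.
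2. They whiten the features and hence need second moments. Whitening does not help for quantiles, since the set of well-predicted points depends on the training data.
3. They use a specific feature model, such as Gaussian or independent components (Hastie et al., 2022).

We rule this possibility out. After introducing the setting in Sections 2 and 3, we make the following contributions:

- In Section 4, we bound the probability of a small test error for ridgeless regression (Theorem 1), uniformly over all interpolators (Theorem 3), and uniformly over all predictors with small training error (Theorem 4).
- In Section 5, we discuss the assumptions. No moments of the features or labels are required, and the noise condition cannot be replaced by a variance bound.
- In Section 6, we show that Gaussian features attain the bounds of Theorem 1(b) and Theorem 3(a) up to absolute constants.

Our proofs add several test points to the sample at once and study the linear relations among all feature vectors. With a single test point, this is Mourtada's leverage score argument. For $p>n$, a single test point need not create any relation, which is the main difficulty. We also use ideas from anti-concentration, robust scatter estimation and discrete geometry, credited where they appear. All proofs are in the appendix.

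## 2 Basic Setting and Notation

The training samples $(x_1,y_1),\dots,(x_n,y_n)$ and the test sample $(x,y)$ are i.i.d. in $\mathbb R^d\times\mathbb R$. We fix a measurable feature map $\phi:\mathbb R^d\to\mathbb R^p$. We write $X=(x_1,\dots,x_n)$ and let $Z\in\mathbb R^{n\times p}$ have the rows $z_i=\phi(x_i)$. Set
$$k:=|p-n|+1,\qquad \Lambda:=\frac{\min\{n,p\}}{k},\qquad\text{so that}\qquad 1+\Lambda=\frac{\max\{n,p\}+1}{k}.$$

**Notation.** The letter $C$ denotes absolute constants, $\|\cdot\|$ is the Euclidean norm, $Z^+$ is the pseudoinverse, and $[N]=\{1,\dots,N\}$. For a real random variable $\xi$, let $\mathcal L(\xi,t):=\sup_aP(|\xi-a|\le t)$. For $G\sim\mathcal N(0,1)$, let $\Psi(w):=P(|G|<w)$. Finally, $h(u):=u\sqrt{\log(e/u)}$ for $0<u\le1$, and $h(u):=1$ for $u>1$.

## 3 Linear Estimators and Interpolators

A matrix $B=B(X)\in\mathbb R^{p\times n}$ defines the estimator
$$f(x)=\sum_{i=1}^nc_iy_i,\qquad c:=B^\top\phi(x).$$
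The choice $B=Z^+$ is *ridgeless regression*. If $p\ge n$ and $ZB=I_n$, we call $f$ a *linear interpolator*. Holzmüller's bound says that $\mathbb E\|c\|^2\ge\Lambda$ for ridgeless regression. We study instead
$$D:=1+\sum_{i=1}^n\min\{c_i^2,1\},$$
which is large only if many labels influence the prediction.

To cover all estimators in the span of the features, define
$$A(t,\varepsilon):=\sup\Big\{P_{x,y}\big(|y-\phi(x)^\top\beta|<t\big)\ :\ \frac1n\sum_{i=1}^n(y_i-z_i^\top\beta)^2\le\varepsilon^2\Big\},$$
with $\sup\emptyset:=0$. This is a function of the training data. In particular, $A(t,0)$ is the largest fraction of test points that an interpolator predicts to accuracy $t$, even if it is chosen with knowledge of the data distribution.

## 4 Lower Bounds

We use the following assumptions, where $\sigma>0$, $\rho\in(0,1]$, and conditions on $y$ given $x$ are meant almost surely.

- **(FRK)** $Z$ almost surely has rank $\min\{n,p\}$.
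- **(ANC)** $\sup_aP(|y-a|\le\sigma\mid x)\le1-\rho$.
- **(DEN)** Given $x$, the label has a density bounded by $1/\sigma$.
- **(GAU)** Given $x$, the label is Gaussian with variance at least $\sigma^2$.

The noise may depend on $x$, and the model may be misspecified.

**Theorem 1 (Ridgeless regression).** *Assume (FRK), and let $f$ be ridgeless regression or a linear interpolator.*

*(a) We have $\mathbb E D^{-1/2}\le54\,(1+\Lambda)^{-1/2}$.*

*(b) Under (ANC), for all $t\ge\sigma$ and all measurable $g$,*
$$P\big(|f(x)-g(x,y)|<t\big)\le\frac{Ct}{\sigma\sqrt{\rho(1+\Lambda)}}.$$

Here, $g$ can be the test label or the target function. For Gaussian noise, we obtain a comparison of entire distributions.

**Corollary 2 (Stochastic domination).** *In the setting of Theorem 1, assume (GAU). Then, for all $t>0$,*
$$P(|y-f(x)|<t)\le\Psi\Big(\frac{\gamma t}{\sigma\sqrt{1+\Lambda}}\Big),\qquad \gamma:=\begin{cases}1&\text{if }p\le n,\\54&\text{if }p>n.\end{cases}$$

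Hence, for every loss that is nondecreasing in the absolute error, the risk is at least that of a centered Gaussian error with variance $\sigma^2(1+\Lambda)/\gamma^2$. The case $p\le n$ is a short consequence of Mourtada's identity for leverage scores.

Next, we drop linearity in the labels.

**Theorem 3 (All interpolators).** *Let $p\ge n$ and $t>0$.*

*(a) Under (GAU), for every feature map,*
$$\mathbb EA(t,0)\le\frac{Ct}{\sigma\sqrt{1+\Lambda}}.$$

*(b) Under (ANC) and (FRK),*
$$\mathbb EA(t,0)\le370\,h\Big(\frac{t}{\sigma\sqrt{\rho\Lambda}}+(\rho\Lambda)^{-1/3}\Big).$$

By (a) and Markov's inequality, the following holds with probability at least $1-\eta$ over the training set: every interpolator has error at least $\eta^2\sigma\sqrt{1+\Lambda}/C$ on at least a fraction $1-\eta$ of the test points.

The peak persists if the data are fitted only approximately.

**Theorem 4 (Small training error).** *Assume (DEN), and let $k_+:=\max\{p-n,0\}+1$. For all $n,p\ge1$, every feature map, $t>0$ and $\varepsilon\ge0$,*
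$$\mathbb EA(t,\varepsilon)\le77\left(h\Big(\frac t\sigma\sqrt{\frac{k_+}{n}}\Big)+\frac{\sqrt{t\varepsilon}}{\sigma}\right).$$

Thus, a root mean squared training error of at most $\varepsilon$ forces a typical test error of order at least $\min\{\sigma\sqrt{n/k_+},\ \sigma^2/\varepsilon\}$. This applies, for example, to weakly regularized ridge regression, the lasso and gradient descent iterates.

## 5 When Do the Assumptions Hold?

Holzmüller (2021, Section 5) verifies (FRK) for polynomial kernels with inputs that have a density. He also verifies it for random Fourier features and for random deep networks with non-polynomial analytic activations, provided that the inputs are nonatomic and the weights have a density. Our results extend to such random feature maps by conditioning on their parameters.

Assumption (FRK) cannot be removed from Theorem 1. In Holzmüller's histogram example, where $\phi(x)$ is uniform on an orthonormal basis, ridgeless regression has $D\le2$ for all $n$ and $p$. Theorem 3(a) and Theorem 4 do not need (FRK), since they constrain the training error directly.

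Every non-constant additive noise that is independent of $x$ satisfies (ANC) for some $\sigma$ and $\rho$. Labels in $\{-1,1\}$ with $\rho\le P(y=1\mid x)\le1-\rho$ satisfy it with $\sigma=1/2$.

A variance bound would not suffice. If $y=\pm\sigma/\sqrt\eta$ with probability $\eta/2$ each and $y=0$ otherwise, then the variance is $\sigma^2$. Yet ridgeless regression has test error zero with probability at least $1-(n+1)\eta$.

## 6 Quality of the Lower Bounds

**Proposition 5 (Gaussian features).** *Let $\phi(x)\sim\mathcal N(0,I_p)$, let $y$ be independent of $x$, and let $f$ be ridgeless regression. For all $n,p\ge1$ and $t>0$:*

*(a) If $y\sim\mathcal N(0,\sigma^2)$, then*
$$P(|y-f(x)|<t)\ge\frac1{24}\Psi\Big(\frac{t}{2\sigma\sqrt{1+\Lambda}}\Big).$$

*(b) If $y=3\sigma$ with probability $\rho\le1/2$ and $y=0$ otherwise, then (ANC) holds and*
$$P(|y-f(x)|<t)\ge\frac1{48}\Psi\Big(\frac{t}{6\sigma\sqrt{\rho\Lambda}}\Big).$$

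Since $\Psi(w)$ is of order $\min\{1,w\}$, Theorem 1(b) and Theorem 3(a) are optimal up to absolute constants. In particular, taking the supremum over all feature maps and all distributions satisfying (GAU),
$$\sup\,\mathbb EA(t,0)\asymp\min\Big\{1,\ \frac t\sigma\sqrt{\frac{p+1-n}{p+1}}\Big\}\qquad\text{for all }p\ge n,\ t>0.$$

The scale $\sigma^2/\varepsilon$ in Theorem 4 is also attained. Least squares on $n-j$ Gaussian features has expected mean squared training error $\sigma^2j/n$, and its test error is $O(\sigma\sqrt{n/j})$ with constant probability.

The distinction between the two regimes in Corollary 2 is necessary.

**Example 6.** Let $n=1<p$, let $\phi(x)$ be uniform on an orthonormal basis, and let $y\sim\mathcal N(0,\sigma^2)$ be independent of $x$. Then (FRK) holds, and $c=1$ with probability $1/p$ and $c=0$ otherwise. Hence $\mathbb Ec^2=\Lambda$, and this expectation comes entirely from an event of probability $1/p$. Moreover,
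$$\mathbb E(1+c^2)^{-1/2}=1-\frac{1-2^{-1/2}}p>1-\frac1{3p}\ge(1+\Lambda)^{-1/2}.$$
Letting $t\to0$ shows that Corollary 2 fails here with $\gamma=1$.

We do not determine the best constant for $p>n$. Theorem 3(b) gives the optimal order of each fixed quantile once $\rho\Lambda$ is large, but we do not know whether its logarithm and the exponent $1/3$ are needed.

## A Overview and Tools

Appendix B contains constructions shared by the proofs. Appendices C and D prove the results of Sections 4 and 6. Suprema and existential statements over coefficients are universally measurable, and we use completed probability spaces. We rely on the following known results.

**(T1)** (Rogozin, 1961.) For independent $\xi_i$ and $0<t_i\le t$,
$$\mathcal L\Big(\sum_i\xi_i,t\Big)\le Ct\Big(\sum_it_i^2\big(1-\mathcal L(\xi_i,t_i)\big)\Big)^{-1/2}.$$

**(T2)** (Brascamp–Lieb inequality in the form of Ball, 1989.) Let unit vectors $e_i\in\mathbb R^q$ and $b_i>0$ satisfy $\sum_ib_ie_ie_i^\top=I_q$. For integrable $g_i\ge0$,
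$$\int_{\mathbb R^q}\prod_ig_i(e_i^\top\theta)^{b_i}\,d\theta\le\prod_i\Big(\int_{\mathbb R}g_i\Big)^{b_i}.$$

**(T3)** (Livshyts et al., 2016, sharpening Rudelson & Vershynin, 2015.) Let $\xi\in\mathbb R^N$ have independent coordinates with densities at most $1/\sigma$, and let $V^\top V=I_\ell$. Then $V^\top\xi$ has density at most $(\sqrt2/\sigma)^\ell$.

**(T4)** (Hadamard.) $\det(I+\sum_jw_jw_j^\top)\le\prod_j(1+\|w_j\|^2)$.

**(T5)** (Maclaurin.) Let $\operatorname{Av}_T$ denote the average over $m$-subsets of $[N]$. For $g_i\ge0$,
$$\operatorname{Av}_T\prod_{j\in T}g_j\le\Big(\frac1N\sum_ig_i\Big)^m.$$

## B Common Constructions

**General position.** When proving Theorem 1(a) for $p>n$, and Theorem 3, we may assume that any $p$ independent feature vectors are almost surely linearly independent.

To see this, append an independent $w\sim\mathcal N(0,I_p)$ to each input and use the features $\phi(x)+\eta w$. The conditional laws of the labels are unchanged. Suppose that $Z$ has rank $n$, and let $\eta\to0$ along a sequence.

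- The right inverses $B(Z_\eta B)^{-1}$ of $Z_\eta$ converge to $B$, so $D_\eta\to D$.
- If $\beta$ interpolates the label vector $\mathbf y$, then $\beta+Z_\eta^+(\mathbf y-Z_\eta\beta)$ interpolates with the new features and converges to $\beta$. Hence $A(t,0)\le\liminf A_\eta(t,0)$.

Fatou's lemma now transfers the bounds. In Theorem 3(a), the event $\operatorname{rank}Z<n$ contributes nothing, since on this event there is almost surely no interpolator.

**Additional test points.** Add $m$ independent samples and put $N=n+m$. Let $\tilde Z\in\mathbb R^{N\times p}$ and $\tilde y\in\mathbb R^N$ contain all features and labels. For an $m$-subset $T\subseteq[N]$, write $S=[N]\setminus T$. Subscripts $S,T$ select rows.

Let $E_T$ be the event that some residual vector $r=\tilde y-\tilde Z\beta$ satisfies $\|r_S\|^2\le n\varepsilon^2$ and $|r_j|<t$ for all $j\in T$. When $T$ consists of the added samples, the probability of $E_T$ given the training data is at least $A(t,\varepsilon)^m$. By Jensen's inequality and exchangeability,
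$$\big(\mathbb EA(t,\varepsilon)\big)^m\le\mathbb E\operatorname{Av}_TP(E_T\mid x_1,\dots,x_N).\tag{1}$$

**Dual vectors.** Let $V\in\mathbb R^{N\times\ell}$ have rank $\ell$ and satisfy $V^\top\tilde Z=0$. Denote its rows by $v_i$. Every residual vector satisfies
$$\sum_iy_iv_i=\sum_ir_iv_i.\tag{2}$$
In general position and with $\ell=N-p$, any $\ell$ of the $v_i$ are linearly independent. Otherwise, some $V\theta\ne0$ would vanish in $\ell$ coordinates and give a relation among $p$ feature vectors.

The next lemma limits the influence of long dual vectors. It is a form of the existence theorem for M-estimators of scatter (Maronna, 1976) and of the reweighting of Cohen et al. (2015).

**Lemma B.1.** *Suppose that any $\ell$ of $v_1,\dots,v_N\in\mathbb R^\ell$ are linearly independent, where $N\ge\ell$, and let $\kappa>\ell/N$. After an invertible linear change of coordinates, there are $\tau_i\in(0,1]$ with*
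$$\sum_i\tau_i^2v_iv_i^\top=I_\ell,\qquad a_i:=\tau_i^2\|v_i\|^2\le\kappa,\qquad a_i=\kappa\ \text{ whenever }\tau_i<1.$$
*In particular, $\sum_ia_i=\ell$.*

*Proof.* For $s\in[0,\infty)^N$, put $M(s)=\sum_ie^{-s_i}v_iv_i^\top$ and $F(s)=\log\det M(s)+\kappa\sum_is_i$. Keeping only the terms of $M(s)$ with the $\ell$ smallest $s_i$ gives
$$F(s)\ge\mathrm{const}+(\kappa-\ell/N)\sum_is_i.$$
Hence $F$ has a minimizer. There, $\partial_iF=\kappa-e^{-s_i}v_i^\top M^{-1}v_i$ is nonnegative, and it vanishes if $s_i>0$. Take $\tau_i^2=e^{-s_i}$ and replace $v_i$ by $M^{-1/2}v_i$. ∎

We call $i$ *heavy* if $\tau_i<1$ and *light* otherwise.

## C Proofs for Section 4

### C.1 Proof of Theorem 1

We first show that, for all $b>0$,
$$P(D<b)\le2\Big(\frac{128\,b}{1+\Lambda}\Big)^{3/4}.\tag{3}$$

**Step 1: Underparameterized case.** Let $p\le n$ and $N=n+1$. The projection $Q=I_N-\tilde Z\tilde Z^+$ has rank $k$. By (FRK), deleting a row of $\tilde Z$ preserves its rank, so all $Q_{jj}>0$. The leave-one-out residual at sample $j$ is $(Q\tilde y)_j/Q_{jj}$. Hence $D$ has the same law as each
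$$D_j=\sum_{i\in[N]}\min\{Q_{ij}^2/Q_{jj}^2,1\}.$$

Put $R_{ij}=Q_{ij}/\sqrt{Q_{ii}Q_{jj}}$ and $J=\{j:D_j<b\}$. If $Q_{ii}\ge Q_{jj}$, the $i$-th summand of $D_j$ is at least $R_{ij}^2$. The positive semidefinite matrix $(R_{ij})_{i,j\in J}$ has trace $|J|$ and rank at most $k$. Therefore,
$$\frac{|J|^2}k\le\sum_{i,j\in J}R_{ij}^2\le2\sum_{j\in J}D_j\le2b|J|.$$
Exchangeability gives $P(D<b)\le\min\{1,2b/(1+\Lambda)\}$, which implies (3).

**Step 2: Overparameterized case, symmetrization.** Let $p>n$ and assume general position. Set
$$m=8k,\qquad\ell=N-p=7k+1,\qquad\kappa=\frac1{16b},\qquad s=\frac{\kappa N}\ell.$$
Since $1/s\le128b/(1+\Lambda)$, it suffices to prove $P(D<b)\le2s^{-3/4}$. We may assume $s>1$.

Call an $m$-set $T$ *good* if $\tilde Z_S$ has a right inverse $B$ such that $W=\tilde Z_TB$ satisfies
$$1+\sum_{i\in S}\min\{W_{ji}^2,1\}<b\qquad\text{for all }j\in T.$$
As in (1), $P(D<b)^m$ is at most the expected fraction of good sets. Fix all inputs and apply Lemma B.1 to the dual vectors. The resulting coordinates and weights do not depend on $T$.

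**Step 3: Good sets have many large eigenvalues.** Let $T$ be good. Put $M_T=V_T^\top V_T$ and $H=(M_T+\kappa I)^{-1}$. Multiplying $V^\top\tilde Z=0$ by $B$ gives $V_S^\top=-V_T^\top W$. Since $V_THV_T^\top\preceq I$, it follows that
$$v_i^\top Hv_i\le\sum_{j\in T}W_{ji}^2\qquad(i\in S).$$
Moreover, $\tau_i^2v_i^\top Hv_i\le a_i/\kappa\le1$ for every $i\in[N]$. Thus,
$$\operatorname{tr}H=\sum_{i\in[N]}\tau_i^2v_i^\top Hv_i\le m+\sum_{i\in S}\sum_{j\in T}\min\{W_{ji}^2,1\}<mb,$$
so $\kappa\operatorname{tr}H<k/2$. Each eigenvalue of $M_T$ that is at most $\kappa$ contributes at least $1/2$ to $\kappa\operatorname{tr}H$. Hence at least $6k$ eigenvalues of $M_T$ exceed $\kappa$.

**Step 4: Counting good sets.** Suppose that the good set $T$ has $\nu$ heavy indices. Removing their terms from $M_T$ is a change of rank at most $\nu$. It leaves a matrix $M'$ with at least $6k-\nu$ eigenvalues above $\kappa$. By (T4),
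$$\prod_{j\in T}\Big(1+\frac{sa_j}\kappa\Big)\ge(1+s)^\nu\det\Big(I+\frac s\kappa M'\Big)\ge(1+s)^{6k}.$$
The numbers $1+sa_i/\kappa$ have mean $2$ over $[N]$. By (T5), the fraction of good sets is at most $2^ms^{-6k}=(2s^{-3/4})^m$. This proves (3).

**Step 5: Conclusion.** By (3),
$$\mathbb E\sqrt{\frac{1+\Lambda}D}=\int_0^\infty P\Big(D<\frac{1+\Lambda}{w^2}\Big)dw\le\int_0^\infty\min\{1,(18/w)^{3/2}\}\,dw=54,$$
which is (a).

For (b), condition on $X,x,y$. If $D\ge2$, apply (T1) to the terms $c_iy_i$ with $c_i\ne0$, using $t_i=\sigma\min\{|c_i|,1\}$. Since $\mathcal L(c_iy_i,t_i)\le1-\rho$ and $D-1\ge D/2$, the conditional probability is at most $Ct/(\sigma\sqrt{\rho D})$. If $D<2$, this bound is trivial for $C\ge\sqrt2$. Now use (a). ∎

### C.2 Proof of Corollary 2

Given all inputs, $y-f(x)$ is Gaussian with variance at least $\sigma^2(1+\|c\|^2)$. A nonzero mean only decreases the probability of $(-t,t)$. Since $\Psi$ is concave on $[0,\infty)$,
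$$P(|y-f(x)|<t)\le\Psi\Big(\frac t\sigma\,\mathbb E(1+\|c\|^2)^{-1/2}\Big).$$
For $p>n$, use $1+\|c\|^2\ge D$ and Theorem 1(a). For $p\le n$, Step 1 above gives $(1+\|c\|^2)^{-1}=Q_{NN}$. Its mean is $k/N=(1+\Lambda)^{-1}$, and Jensen's inequality finishes the proof. ∎

### C.3 Proof of Theorem 3(a)

Rescale so that $\sigma=1$, and assume general position. The noise in the test label gives $A(t,0)\le t$. It therefore suffices to show $\mathbb EA(t,0)\le Cu$, where $u=t\sqrt{k/n}$.

Our estimates based on (1) lose a logarithm. To avoid this, we compare two consecutive scales, for which the loss multiplies $u^2$ instead of $u$. Define
$$K_t(r)=e^{-r^2/(2t^2)},\qquad\psi=K_t-\tfrac12K_{2t},\qquad F(\beta)=\mathbb E_{x,y}\,\psi(y-\phi(x)^\top\beta).$$
Then $\int|\psi'|\le3$ and $\psi(r)=\int e^{\mathrm i\omega r}\hat\psi(\omega)\,d\omega$, where
$$0\le\hat\psi(\omega)=\frac t{\sqrt{2\pi}}\big(e^{-t^2\omega^2/2}-e^{-2t^2\omega^2}\big)\le\frac t{\sqrt{2\pi}}\min\{1,\tfrac32t^2\omega^2\}\le\frac{t^2|\omega|}2.\tag{4}$$

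**Step 1: A random interpolator.** The interpolating coefficient vectors form an affine space $\mathcal A$ of dimension $j=p-n$. Draw a fresh sample $(x',y')$ and an independent offset $b$ with density proportional to $|\psi'|$. They define the random hyperplane
$$\{\beta\in\mathcal A:y'-\phi(x')^\top\beta=b\}.$$
Almost surely, $j$ independent such hyperplanes meet in a single point $\hat\beta$. For $j=0$, let $\hat\beta$ be the only point of $\mathcal A$.

**Step 2: Its moments.** We claim that, for even $\ell\ge2$,
$$\big(\mathbb EF(\hat\beta)^\ell\big)^{1/\ell}\le2t^2\ell/n.\tag{5}$$
Add a set $T$ of $\ell$ test samples to the $p$ samples defining $\hat\beta$, so that now $N=p+\ell$. Choose $V$ with orthonormal columns. Then $V_T$ is square and invertible.

Let $\tilde b\in\mathbb R^N$ contain the $j$ offsets and zeros elsewhere. The test residuals $r_T$ of $\hat\beta$ satisfy $V_T^\top r_T=V^\top(\tilde y-\tilde b)$. Given inputs and offsets, the characteristic function of the right-hand side has modulus at most $e^{-\|\theta\|^2/2}$. Insert the Fourier representation of $\psi$ and substitute $\omega=V_T\theta$. Using (4) and $|\det V_T|\le\prod_{i\in T}\|v_i\|$, we get
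$$\mathbb EF(\hat\beta)^\ell=\mathbb E\prod_{i\in T}\psi(r_i)\le\mathbb E\int_{\mathbb R^\ell}\prod_{i\in T}\Big(\frac{t^2}2\|v_i\|\,|v_i^\top\theta|\Big)e^{-\|\theta\|^2/2}\,d\theta.$$

The integral depends only on $T$ and the i.i.d. inputs, so we may average over all $\ell$-sets $T$. By Cauchy–Schwarz, $\sum_{i\in[N]}\|v_i\||v_i^\top\theta|\le\sqrt\ell\,\|\theta\|$. Also,
$$\int_{\mathbb R^\ell}\|\theta\|^\ell e^{-\|\theta\|^2/2}d\theta=(2\pi)^{\ell/2}\,\ell(\ell+2)\cdots(2\ell-2)\le(4\pi\ell)^{\ell/2}.$$
Hence (T5) gives $\mathbb EF(\hat\beta)^\ell\le(\sqrt\pi\,t^2\ell/N)^\ell$, which proves (5).

**Step 3: Approximating a given interpolator.** This step is a version of the packing lemma of Chazelle & Welzl (1989), proved by sampling in the style of Clarkson & Shor (1989).

Fix the training data and $\beta\in\mathcal A$. Let $\Delta(\beta,\beta')$ be the probability that a random hyperplane strictly separates $\beta$ and $\beta'$. By the choice of the offset density,
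$$|F(\beta)-F(\beta')|\le3\Delta(\beta,\beta').$$
We claim that, for integers $L\ge8$,
$$P\big(\Delta(\beta,\hat\beta)\le1/L\big)\ge L^{-3j}.\tag{6}$$

This is trivial for $j=0$. Otherwise, draw $M=jL^2$ hyperplanes and choose for each a closed side containing $\beta$. The intersection of these sides is a nonempty polyhedron containing no line, so it has a vertex. This vertex is determined by $j$ of the hyperplanes, and none of the others strictly separates it from $\beta$. A union bound yields
$$1\le\binom Mj\mathbb E\big(1-\Delta(\beta,\hat\beta)\big)^{M-j}\le(eL^2)^j\Big(P\big(\Delta(\beta,\hat\beta)\le1/L\big)+e^{-j(L-1/L)}\Big).$$
Since $eL^2e^{-(L-1/L)}\le1/2$ and $2e\le L$, (6) follows.

**Step 4: A uniform bound.** By (6), every $\beta\in\mathcal A$ satisfies
$$L^{-3j}\,(F(\beta)-3/L)_+^\ell\le\mathbb E\big[F(\hat\beta)^\ell\mid\text{training data}\big].$$
Taking the supremum and using Jensen's inequality and (5),
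$$\mathbb E\sup_{\beta\in\mathcal A}F(\beta)\le\frac3L+L^{3j/\ell}\,\frac{2t^2\ell}n.$$
For $u\le1/3$, choose $L=\lceil u^{-2}\rceil$ and an even $\ell\in[3k\log L,4k\log L]$. The right-hand side is then at most $Cu^2\log(1/u)$.

**Step 5: Summing over scales.** Put $a(t)=\mathbb E\sup_{\beta\in\mathcal A}\mathbb E_{x,y}K_t(y-\phi(x)^\top\beta)$. For $u\le1/3$, Step 4 gives
$$\frac{a(t)}u\le\frac{a(2t)}{2u}+Cu\log(1/u).$$
For $u>1/3$, we have $a(t)/u\le3$. Double $t$ until $u$ exceeds $1/3$. The accumulated error terms are bounded by an absolute constant, so $a(t)\le Cu$. Finally, $\mathbb EA(t,0)\le\sqrt e\,a(t)$. ∎

### C.4 Proof of Theorem 3(b)

The following substitute for (T3) allows atoms. It combines the Fourier estimates of Halász (1977) with the use of (T2) by Rudelson & Vershynin (2015).

**Lemma C.1.** *Let $\sum_iw_iw_i^\top=I_q$ and $\|w_i\|^2\le\kappa$. Let $\xi_i$ be independent with $\mathcal L(\xi_i,1)\le1-\rho$, and put $Y=\sum_i\xi_iw_i$. For every $\Gamma\succeq\kappa I_q$,*
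$$\mathbb Ee^{-Y^\top\Gamma^{-1}Y/2}\le(6/\sqrt\rho)^q\sqrt{\det\Gamma}.$$

*Proof.* Omit all $w_i=0$. Let $b_i=\|w_i\|^2$, and let $\varphi_i$ be the characteristic function of $\xi_i$. By the Fourier representation of the Gaussian, the left-hand side is at most
$$\frac{\sqrt{\det\Gamma}}{(2\pi)^{q/2}}\int e^{-\kappa\|\theta\|^2/2}\prod_i|\varphi_i(w_i^\top\theta)|\,d\theta.$$
Apply (T2) with $e_i=w_i/\|w_i\|$ and $g_i(s)=e^{-\kappa s^2/2}|\varphi_i(\sqrt{b_i}s)|^{1/b_i}$. As $\sum_ib_i=q$, it remains to show $\int g_i\le6\sqrt{2\pi/\rho}$.

Drop the index $i$, and let $\zeta$ be the difference of two independent copies of $\xi$. Then $P(|\zeta|>1)\ge\rho$ and
$$|\varphi(s)|\le e^{-(1-|\varphi(s)|^2)/2}=e^{-\mathbb E\sin^2(s\zeta/2)}.$$
Jensen's inequality, conditionally on $|\zeta|>1$, gives
$$\int g\le\sup_{\omega\ge\sqrt b}\int e^{-\kappa s^2/2}\,e^{-(\rho/b)\sin^2(\omega s/2)}\,ds.$$

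The second factor has period $2\pi/\omega$. Since $\sin^2(\omega s/2)\ge(\omega s/\pi)^2$ for $|s|\le\pi/\omega$, its integral over one period is at most $\pi^{3/2}\sqrt{b/\rho}/\omega$. The suprema of the first factor over the intervals between consecutive multiples of the period sum to at most $2+\omega/\sqrt{2\pi\kappa}$. Using $b\le\kappa$ and $\omega\ge\sqrt b$, we obtain
$$\int g\le\pi^{3/2}\rho^{-1/2}\big(2+(2\pi)^{-1/2}\big)\le6\sqrt{2\pi/\rho}.\qquad∎$$

We now prove Theorem 3(b).

**Step 1: Parameters.** Let $\sigma=1$, assume general position, and let $u$ be the argument of $h$ in the theorem. We may assume $u<1/72$, since otherwise the claimed bound exceeds one. Put
$$\lambda=\log(e/u),\quad\delta=u\sqrt\lambda\in[u,1],\quad m=\lceil k\lambda\rceil,\quad\ell=m-k+1,\quad\kappa=\rho\delta^2/36.$$
Then $\delta^{\ell/m}\le\delta u^{-1/\lambda}\le e\delta$. Since $\ell/N\le2\lambda/\Lambda$,
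$$\frac\ell{\kappa N}\le\frac{72}{\rho\Lambda u^2}\le72\min\{u,t^{-2}\}<1.\tag{7}$$
Fix all $N$ inputs and apply Lemma B.1.

**Step 2: A fixed test set.** Suppose that $T$ has $\nu$ heavy indices, and let $T'$ be its light part. Let $\Pi$ project onto the orthogonal complement of the heavy vectors in $T$. This space has dimension $q\ge\ell-\nu$. On it, define
$$w_i=\tau_i\Pi v_i,\qquad Y=\sum_{i\in[N]}\frac{y_i}{\tau_i}w_i,\qquad\Gamma=\kappa I+t^2\sum_{j\in T'}w_jw_j^\top.$$
Lemma C.1 applies because $\tau_i\le1$.

On $E_T$, (2) gives $Y=\sum_{j\in T'}r_jw_j$, so $Y^\top\Gamma^{-1}Y\le\|r_T\|^2/t^2\le m$. Markov's inequality, Lemma C.1 and (T4) yield
$$P(E_T\mid x_1,\dots,x_N)\le e^{m/2}\delta^q\prod_{j\in T'}\big(1+t\sqrt{a_j/\kappa}\big)\le e^{m/2}\delta^\ell\prod_{j\in T}\Big(1+t\sqrt{a_j/\kappa}+\frac{a_j}{\kappa\delta}\Big).$$
The last step uses $a_j=\kappa$ for heavy $j$. If $q=0$, the first inequality is trivial.

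**Step 3: Averaging.** By $\sum_ia_i=\ell$ and (7), the factors in the last product have mean at most $1+\sqrt{72}+72<82$ over $[N]$. Therefore (1) and (T5) give
$$\mathbb EA(t,0)\le82\sqrt e\,\delta^{\ell/m}\le370\,h(u).\qquad∎$$

### C.5 Proof of Theorem 4

**Step 1: Parameters.** Rescale so that $\sigma=1$. Put $u=t\sqrt{k_+/n}$ and $\delta=u+\sqrt{t\varepsilon}$. We may assume $\delta\le1$. Set
$$\lambda=\log(e/u),\qquad m=\lceil k_+\lambda+n\varepsilon^2/\delta^2\rceil,\qquad\ell=m-k_++1.$$
Then $1\le\ell\le N-p$, and
$$\delta^{\ell/m}\le e\delta,\qquad t\sqrt{m/n}\le\sqrt2\,h(u)+\sqrt{t\varepsilon}.$$
Fix all inputs and choose $V\in\mathbb R^{N\times\ell}$ with orthonormal columns and $V^\top\tilde Z=0$. This requires no rank assumption.

**Step 2: A fixed test set.** Let $\Gamma=\delta^2I+t^2V_T^\top V_T$. On $E_T$, (2) gives
$$\|\Gamma^{-1/2}V^\top\tilde y\|\le\|r_S\|/\delta+\|r_T\|/t\le2\sqrt m.$$
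The ball of radius $2\sqrt m$ in $\mathbb R^\ell$ has volume at most $e^{m/2}\int e^{-\|w\|^2/8}dw=e^{m/2}(8\pi)^{\ell/2}$. By (T3) and (T4),
$$P(E_T\mid x_1,\dots,x_N)\le e^{m/2}(4\sqrt\pi\,\delta)^\ell\prod_{j\in T}\big(1+t\|v_j\|/\delta\big).$$

**Step 3: Averaging.** The mean of the $\|v_i\|$ is at most $\sqrt{\ell/N}\le\sqrt{m/n}$. Hence (1) and (T5) imply
$$\mathbb EA(t,\varepsilon)\le4\sqrt{\pi e}\cdot e\,\big(\delta+t\sqrt{m/n}\big)\le77\big(h(u)+\sqrt{t\varepsilon}\big).\qquad∎$$

## D Proofs for Section 6

*Proof of Proposition 5.* Let $\mathbf y$ be the vector of training labels, $\hat\beta=Z^+\mathbf y$ and $s^2=\mathbb Ey^2$. We use the standard fact that, for a $q\times q$ Wishart matrix $M$ with identity scale and $\nu\ge q$ degrees of freedom and a fixed unit vector $w$, we have $1/(w^\top M^{-1}w)\sim\chi^2_{\nu-q+1}$.

If $p\ge n$, then $\|\hat\beta\|^2=w^\top(ZZ^\top)^{-1}w$ with $w=\mathbf y$. If $p<n$, write $Z=O(Z^\top Z)^{1/2}$, where $O$ is a uniformly random orthonormal frame independent of $Z^\top Z$. Then $\|\hat\beta\|^2=w^\top(Z^\top Z)^{-1}w$ with $w=O^\top\mathbf y$.

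In both cases, $\mathbb E\|w\|^2=s^2\min\{n,p\}$, and $\|\hat\beta\|^2$ has the law of $\|w\|^2/\chi$ with $\chi\sim\chi_k^2$ independent of $w$. Markov's inequality gives $P(\|w\|^2\le2s^2\min\{n,p\})\ge1/2$. The Paley–Zygmund inequality gives $P(\chi\ge k/2)\ge1/12$. Thus,
$$P\big(\|\hat\beta\|^2\le4s^2\Lambda\big)\ge1/24.$$

In (a), $s^2=\sigma^2$, and the test residual given $\hat\beta$ has law $\mathcal N(0,\sigma^2+\|\hat\beta\|^2)$. In (b), $s^2=9\sigma^2\rho$. The test label vanishes with probability at least $1/2$, and in that case the residual has law $\mathcal N(0,\|\hat\beta\|^2)$. Both claims follow. ∎
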